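# How Much Approximation Quick Shift Can Tolerate: A Sharp Threshold for Basins of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast variants of Quick Shift use $(1\pm\epsilon)$-approximate densities and $c$-approximate neighbors. We determine when their clusters converge to the basins of attraction of the modes. In every dimension $d\ge2$, this holds for all Morse densities if and only if $c\to1$ and $\epsilon=o(\ell)$. Here $\ell=n^{-1/d}$ for classical Quick Shift, and $\ell$ is the search radius for LSH-QuickShift. Above the threshold, the clusters can be made to follow any prescribed ascending flow, even by errors that are independent, unbiased and of equal variance. On a bimodal density, such errors can send 99% of the sample to the wrong mode.

**Keywords:** Quick Shift · Basins of Attraction · Approximate Density Estimation · Lower Bounds

## 1 Introduction

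Mode-seeking methods group data by the mode to which the gradient flow of the density leads [7]. Quick Shift [16] imitates this flow without computing gradients: it links each sample point to the nearest point of higher estimated density. Density peaks clustering [14] uses the same links.

To make the method fast, Hashemian [10] proposed LSH-QuickShift. It obtains densities from a $(1\pm\epsilon)$ hashing-based oracle [5] and links each point to the highest of its $c$-approximate neighbors at radius $h$. Its assignment guarantee is that points are not sent across deep, wide valleys. We ask whether the same approximations can support the stronger guarantee that points reach the modes of their own basins.

Jiang [11] proved the valley guarantee for exact Quick Shift, and Jiang et al. [12] treated parts of basins that cannot be left without descending. Arias-Castro and Qiao [3] proved consistency on entire basins for several exact hill-climbing methods, including the highest-neighbor rule, and listed Quick Shift as open. Zhang and Chen [17] analyzed a variant guided by an estimated gradient. Sousa and Magano [15] studied density errors in density peaks clustering, and gave the conservative bound that errors below half the smallest gap between sample densities are harmless.

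We find the exact threshold: basins are recovered for all Morse densities if and only if $c\to1$ and $\epsilon=o(\ell)$, where $\ell$ is the typical length of a link (Theorem 1). The main lower bound is Theorem 2. Errors of size $O(\ell)$, with the mean and covariance of white noise, can replace the gradient flow by any ascending flow. Theorem 3 is the matching upper bound. It allows adversarial errors, and no logarithmic factor separates the two.

The parameters of [10] are $\epsilon\ge1/\operatorname{polylog}n$, constant $c$, and $h\asymp n^{-1/(d+4)}$. Both $\epsilon$ and $c$ lie on the wrong side of the threshold, so under its hypotheses the valley guarantee cannot be extended to basins.

## 2 Preliminaries

The dimension $d\ge2$ is fixed, and $X=\{x_1,\dots,x_n\}$ is an i.i.d. sample from a density $f$. The parameters $h,\epsilon,c$ may depend on $n$. We write w.h.p. for "with probability tending to one."

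### 2.1 Basins of Attraction

**Assumption 1 (Morse density).** The density $f$ is $C^2$ on $\mathbb R^d$ with compact support, and its critical points in $\{f>0\}$ are nondegenerate. Its local maxima in $\{f>0\}$ are called *modes*.

**Definition 1 (Ascent field).** An *ascent field* is a $C^1$ vector field $V$ such that $\langle V,\nabla f\rangle>0$ wherever $V\ne0$, and every mode is an isolated zero of $V$. The *basin* $B_V(m)$ of a mode $m$ consists of the points whose $V$-trajectory converges to $m$. For such a point $x$, put $m_V(x)=m$. We drop the subscript when $V=\nabla f$.

We use the following standard consequence of the stable manifold theorem.

**Proposition 1 (see [3, Section 2.2]).** The basins $B(m)$ cover $\{f>0\}$ up to a Lebesgue null set.

**Lemma 1.** Let $V$ be an ascent field. Each $B_V(m)$ is an open subset of $\{f>0\}$. For every compact $K\subset B_V(m)$ there is a continuous $\phi:B_V(m)\to\mathbb R$ such that:

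- $\{\phi\ge0\}$ is compact, and $\phi\ge5$ on $K\cup\{m\}$;
- on $\{\phi<5\}$, the function $\phi$ is $C^1$ and $\langle\nabla\phi,V\rangle=1$.

*Proof.* Points with $f=0$ are zeros of $\nabla f$, and hence of $V$. Let $Q$ be the component of $\{f\ge f(m)-\eta\}$ containing $m$, with $\eta$ so small that $m$ is the only zero of $V$ in $Q$. Trajectories cross $\partial Q$ transversally, stay in $Q$, and converge to $m$. So the basin is open and the hitting time $\tau$ of $Q$ is continuous on it. By the implicit function theorem, $\tau$ is $C^1$ off $Q$, with $\langle\nabla\tau,V\rangle=-1$.

The set $\{\tau\le T\}$ is the image of $Q$ under the time $-T$ flow, so it is compact. Take $\phi=T-\tau$ with $T=5+\max_K\tau$. ∎

### 2.2 Approximate Density Estimation

**Assumption 2 (Radius and estimator).** We have $h\to0$ and $nh^d/\log n\to\infty$. The estimator $\hat f$ is $C^1$, and $\hat f\to f$ and $\nabla\hat f\to\nabla f$ uniformly, in probability.

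The estimator may depend on $X$. The Gaussian kernel estimator with bandwidth $h\asymp n^{-1/(d+4)}$ qualifies [2], and so does $\hat f=f$. Both assumptions are in force throughout.

**Definition 2 (Oracle).** An *$\epsilon$-oracle* returns *scores* $\tilde f(x_i)=(1+\xi_i)\hat f(x_i)$, where w.h.p. $|\xi_i|\le\epsilon$ for all $i$. It is *white* if, given $X$, the $\xi_i$ are independent with mean zero and a common variance, and the law of $\xi_i$ depends only on $x_i$ and $n$.

The first condition is the guarantee assumed in [10, Assumption 3]. The second rules out bias, correlation and adaptation to the rest of the sample.

## 3 Algorithm

We treat two linking rules together. The nearest rule with $\epsilon=0$ and $c=1$ is classical Quick Shift. The highest rule is LSH-QuickShift, with a neighbor search that never misses a point within distance $h$.

> **Algorithm 1: Approximate Quick Shift**
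>
> **Input:** a sample $X$, a radius $h$, a factor $c\ge1$, and scores from an $\epsilon$-oracle.
>
> **Output:** a directed forest on $X$.
>
> Fix one of the two rules and apply it to every $x\in X$.
>
> - *Nearest rule.* Let $r(x)$ be the distance to the nearest point of strictly higher score. The parent of $x$ is any point of strictly higher score within distance $c\min\{r(x),h\}$. The point $x$ may be left as a root only if $r(x)>h$.
> - *Highest rule.* Take any set $N(x)$ with $X\cap B(x,h)\subset N(x)\subset X\cap B(x,ch)$. The parent of $x$ is a point of maximal score in $N(x)$, if that score exceeds the score of $x$. Otherwise $x$ is a root.

The *step scale* is
$$\ell=n^{-1/d}\ \text{ for the nearest rule},\qquad \ell=h\ \text{ for the highest rule}.$$
In both cases $\ell\le h$ for large $n$, and edges have length at most $ch$.

**Definition 3 (Basin consistency).** The algorithm is *basin consistent* if, for every $\varrho>0$, the fraction of sample points with $|\mathrm{root}(x_i)-m(x_i)|>\varrho$ tends to zero in probability. It *follows $V$ on $K$*, for a compact $K\subset\bigcup_mB_V(m)$, if
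$$\max_{x_i\in K}|\mathrm{root}(x_i)-m_V(x_i)|\to0\quad\text{in probability}.$$

**Theorem 1 (Threshold).** Fix either rule. Algorithm 1 is basin consistent for every Morse density, every $\epsilon$-oracle and every permitted choice of neighbors if and only if
$$\epsilon=o(\ell)\quad\text{and}\quad c\to1.$$
This remains true if only white oracles are allowed.

*Proof.* Sufficiency is Theorem 3. If $c\not\to1$, apply Theorem 4(i) along a subsequence. If $\epsilon/\ell\not\to0$, apply Theorem 6 along a subsequence. ∎

## 4 Theoretical Analysis

We first show that paths move along the gradient of any score that is nearly linear at the step scale. This one estimate gives both bounds. Errors much smaller than $\ell$ leave the local direction intact. Errors of a large constant times $\ell$ can encode a different direction.

### 4.1 Paths in a Poisson Process

Fix a unit vector $u$, and call $\langle u,y\rangle$ the *height* of $y$. In a locally finite set $P$, the *$u$-path* from $y_0$ moves repeatedly to the nearest strictly higher point of $P$. Its *$L$-exit* is its first vertex at distance at least $L$ from $y_0$.

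For Poisson $P$, these paths form the directed spanning forest of Baccelli and Bordenave [4]. Straightness estimates for this forest and its radial analogue, and the method of renewing the explored region, are developed in [4, 6, 8, 9]. We give a self-contained proof of the form we need.

**Lemma 2.** Let $P$ be a unit-intensity Poisson process and let $\delta>0$. With probability tending to one as $L\to\infty$, the $L$-exit $y$ from every $x\in P\cap B(0,L)$ satisfies $|y-x-Lu|\le\delta L$.

*Proof.* Call a probability *negligible* if it is $O(L^{-A})$ for every $A$. By the Mecke formula, it suffices to show that failure is negligible for the path $y_0=0,y_1,\dots$. Write $H_k=\langle u,y_k\rangle$ and $r_k=|y_{k+1}-y_k|$. Put
$$R=(\log L)^{5/(4d)},\quad t=R^{2/3},\quad \eta=(\log L)^{-3d},$$
$$k_1=\lceil\log^2L\rceil,\quad k_2=k_1\lceil R/\eta\rceil,\quad N=k_2\lceil L\rceil.$$

*Step 1: progress.* Let $\mathcal E$ be the following event, concerning sets that meet $B(0,L^2)$:

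- every open ball of radius $R/2$ contains a point of $P$;
- every cylinder with axis parallel to $u$, radius $\log^3L$ and height $\eta$ contains fewer than $k_1$ points of $P$.

The balls have volume of order $(\log L)^{5/4}$ and the cylinders have volume $o(1)$. Poisson tail bounds and a net of polynomial size show that $\mathcal E$ fails with negligible probability.

On $\mathcal E$, the first $N$ steps have length at most $R$. Any $k_1$ consecutive steps among them gain height at least $\eta$, because $k_1R\le\log^3L$. Hence any $k_2$ consecutive steps gain at least $R$, and the $L$-exit occurs by time $N$.

*Step 2: breaks.* Condition on $y_0,\dots,y_k$. Above height $H_k$, the set $P$ is empty in the open balls $B(y_j,r_j)$, $j<k$, and is a unit Poisson process outside them. Let $T_k=\max_{j<k}(H_j+r_j)$ be the top of these balls, with $T_0=0$. Call $k$ a *break* if $H_{k+1}>T_k$, and *shallow* if $T_k\le H_k+2t$.

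A shallow $k$ is a break if $B(y_k,3t)$ has no point with height in $(H_k,T_k]$ and has some point above $T_k$. This has conditional probability at least
$$p_0=\tfrac12\exp\bigl(-\operatorname{vol}B(0,3t)\bigr)=\exp\bigl(-O((\log L)^{5/6})\bigr)=L^{-o(1)}.$$

Next suppose that $r_j\le R$ for all $j<k$. Since $H_k>H_j$ and $|y_k-y_j|\ge r_j$,
$$|y_k+tu-y_j|\ge\sqrt{r_j^2+t^2}\ge r_j+\frac{t^2}{3R}.$$
So the open ball $B(y_k+tu,t^2/(3R))$ is unexplored. It lies above $y_k$ and within distance $2t$ of it. Therefore $r_k>2t$ has conditional probability at most $\exp(-\Omega((\log L)^{5/12}))=o(1/k_2)$.

Divide time into blocks of $k_2+1$ steps. A block starting at $k$ *succeeds* if its first $k_2$ steps have length at most $2t$, and $k+k_2$ is either a break or not shallow. If no earlier step exceeds $R$, the conditional probability of success is at least $p_0/2$.

On $\mathcal E$, a successful block within $[0,N]$ contains a break. Indeed, it gains height $R$, so the older balls lie below $H_{k+k_2}$, and the newer ones have radius at most $2t$. Thus $k+k_2$ is shallow. Now take a union bound over runs of $\lceil p_0^{-1}\log^2L\rceil$ blocks. Except with negligible probability, every $k_3$ consecutive times in $[0,N]$ contain a break, where $k_3=L^{o(1)}$.

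*Step 3: symmetry.* Let $0=b_0<b_1<\cdots$ be the breaks, with $b_i=\infty$ if there are too few. Let $Y_i$ be the component orthogonal to $u$ of $y_{b_{i+1}\wedge N}-y_{b_i\wedge N}$.

Given $y_0,\dots,y_k$, reflect all points above height $T_k$ through the line $y_k+\mathbb Ru$. This preserves the conditional law of $P$ above $H_k$. It also preserves heights and distances to $y_k$, and hence the event $\{b_i=k\}$. On that event it reflects the entire later path, leaving all heights, step lengths and breaks unchanged.

Summing over $k$ shows that the law of $(Y_j)_{j<N}$ is invariant under negating all $Y_j$ with $j\ge i$. These maps generate all sign changes, so we may multiply the $Y_j$ by independent uniform signs without changing their joint law. By Hoeffding's inequality, the probability that all $|Y_j|\le k_3R$, while a given coordinate of a given partial sum exceeds $L^{2/3}$ in absolute value, is at most
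$$2\exp\Bigl(-\frac{L^{4/3}}{2Nk_3^2R^2}\Bigr)=\exp\bigl(-L^{1/3-o(1)}\bigr).$$

Together with Step 2, this shows that, except with negligible probability, $y_0,\dots,y_N$ lie within $o(L)$ of the line $\mathbb Ru$. The $L$-exit has positive height and norm in $[L,L+R]$, so it equals $Lu+o(L)$. ∎

### 4.2 Paths in the Sample

In this subsection $W$ is open, $D\subset W$ is compact, $\nu$ is a continuous unit vector field on $W$, and $0<\alpha<1$.

**Lemma 3.** There is $r_0>0$ with the following property. Let $s$ be a $C^1$ function on $W$ with $\langle\nabla s,\nu\rangle\ge\alpha/2$ and $|\nabla s|\le2/\alpha$. For $x\in D$ and $r\le r_0$, we have $s\ge s(x)+\alpha r/32$ on the ball
$$U(x,r)=B\bigl(x+\tfrac r4\nu(x),\ \alpha^2r/64\bigr)\subset B(x,r/3).$$

*Proof.* Choose $r_0$ so that $B(x,r_0)\subset W$ and $|\nu-\nu(x)|\le\alpha^2/8$ on that ball, for every $x\in D$. There $\langle\nabla s,\nu(x)\rangle\ge\alpha/4$. Moving to the center of $U(x,r)$ gains at least $\alpha r/16$, and moving from the center within $U(x,r)$ loses at most $\alpha r/32$. ∎

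The next estimate allows a small random fraction of *marked* points to have arbitrarily low scores. They will make the errors in our lower bound unbiased.

**Proposition 2.** There is $\beta\in(0,\alpha/2)$, depending only on $\alpha$ and $d$, with the following property. Suppose $\alpha\le f\le1/\alpha$ on $W$. Let $p_n$ be deterministic vector fields and $\Psi_n$ deterministic $C^1$ functions on $W$ such that, for large $n$:

**(a)** $|p_n|,|\nabla\Psi_n|\le1/\alpha$, $\ \langle p_n,\nu\rangle\ge\alpha$, and $\langle p_n,\nabla\Psi_n\rangle\ge\alpha$;

**(b)** $p_n$ and $\nabla\Psi_n$ change by at most $\beta$ along any segment in $W$ of length at most $\ell$.

Mark each $x_i$ independently with a probability $q_n(x_i)\le\beta$. Consider all runs of either rule with $c\le1+\beta$ whose scores in $W$ are, after an increasing transformation, of the form $s(x_i)+E_i$, where

**(c)** $s$ is $C^1$, $\ |\nabla s-p_n|\le\beta$, $\ E_i\le\beta\ell$ at all points, and $E_i\ge-\beta\ell$ at unmarked points.

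Then w.h.p., simultaneously for all these runs, every directed path from $x$ to $y$ with all vertices in $D$ satisfies $\Psi_n(y)\ge\Psi_n(x)-1$.

*Proof.* Since $nh^d/\log n\to\infty$, a union bound over a net gives the following fact.

$(\dagger)$ For fixed $\kappa>0$, w.h.p. every ball of radius $\kappa h$ centered in a given compact subset of $\{f>0\}$ contains an unmarked sample point.

**Highest rule.** Let $x\in D$ have parent $y$, and put $u=p_n(x)/|p_n(x)|$. By $(\dagger)$ there is an unmarked $y'$ within $\beta h$ of $x+(1-\beta)hu$. It belongs to $N(x)$, so $s(y)\ge s(y')-2\beta h$. On $B(x,2h)$ we have $|\nabla s-p_n(x)|\le3\beta$. Hence
$$\langle u,y-x\rangle\ge(1-O(\beta/\alpha))h,\qquad |y-x|\le(1+\beta)h.$$
It follows that $|y-x-hu|=O(h\sqrt{\beta/\alpha})$. Since $\langle\nabla\Psi_n(x),u\rangle\ge\alpha^2$, the function $\Psi_n$ increases at every step when $\beta$ is small.

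**Nearest rule.** Put $\delta=\alpha^3/8$ and $\delta'=\alpha^2\delta/64$. We will choose a large integer $L$, then a small $\gamma>0$, and then $\beta$.

*Step 1: good cells.* Tile space by cubes, called *cells*, of diameter $\Delta=L\ell$. We use only the $O(n)$ cells in a fixed small neighborhood of $D$. For a cell with center $z$, put $u_z=p_n(z)/|p_n(z)|$. The cell is *good* if the sample in $B(z,5\Delta)$ satisfies the following conditions, and *bad* otherwise.

1. No point is marked, and every open ball of radius $\delta'\Delta$ inside $B(z,5\Delta)$ contains a point.
2. From each sample point $x\in B(z,\Delta)$, the $\Delta$-exit $y$ of the $u_z$-path satisfies $|y-x-\Delta u_z|\le\delta\Delta$.
3. Distinct points differ in $u_z$-height by at least $\gamma\ell$. The distances from one point to two others never have a ratio in $[1,1+\gamma]$.

Given condition 1, condition 2 depends only on the sample in this ball.

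In the ball of a good cell, the scores of two points $x,y$ differ by $\langle p_n(z),y-x\rangle+O(L^2\beta\ell)$. For small $\beta$, condition 3 therefore implies that scores and heights order the points in the same way. If also $\beta\le\gamma$, the only permitted parent of a point in $B(z,2\Delta)$ is its nearest higher point. Thus the algorithm follows the $u_z$-paths in condition 2 up to their exits.

*Step 2: bad cells are sparse.* Temporarily replace the sample size by a Poisson variable of mean $n$. After rescaling by $1/\ell$, the sample in $B(z,5\Delta)$ is within $o(1)$ in total variation of a Poisson process of intensity $f(z)\in[\alpha,1/\alpha]$ on $B(0,5L)$, uniformly in $z$.

For any $q>0$, we can therefore make each cell bad with probability at most $q$. Large $L$ controls the empty balls and, by Lemma 2, condition 2. Small $\gamma$ then controls condition 3, since exact ties have probability zero. Finally, small $\beta$ controls the marks.

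Call two cells adjacent if their centers are within $3\Delta$. Cells with centers more than $10\Delta$ apart are independent. For some $C_d$, at most $C_d^k$ connected sets of $k$ cells contain a given cell, and any $j$ cells include $j/C_d$ mutually independent ones. Given $\eta>0$, the probability that some connected set of $k$ cells has at least $\eta k$ bad cells is thus at most
$$O(n)(2C_d)^kq^{\eta k/C_d}\le O(n)2^{-k},$$
provided $q$ is small. Conditioning the sample size to equal $n$ costs a factor $O(\sqrt n)$. So w.h.p. the original sample satisfies:

$(\ddagger)$ Every connected set of $k\ge\log^2n$ cells has at most $\eta k$ bad cells.

We fix $\eta$ in Step 4, in terms of $d$ and $\alpha$ only. The rest of the proof is deterministic.

*Step 3: a coarse path.* Suppose that $\Psi_n$ drops by more than $1$ along a path with vertices in $D$, and regard the path as a polygonal curve. Call an edge *long* if its length $r$ is at least $\delta\Delta$. Its *halo* is the closed ball of radius $r$ about its tail. Call a cell *spoiled* if it is bad or meets the halo of a long edge of the path.

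Traverse the curve by the following moves, stopping at its endpoint. Here $z$ is the center of the cell containing the current point.

- If the cell is spoiled, go to the last point of the curve in the closed ball $B(z,\Delta)$.
- Otherwise the current edge is not long. Go to its head, which lies in $B(z,\Delta)$, and on to the $\Delta$-exit from that vertex.

Every move has displacement at most $2\Delta$, so it changes $\Psi_n$ by at most $2\Delta/\alpha$. Each spoiled cell starts at most one move. A completed move of the second kind has displacement within $2\delta\Delta$ of $\Delta u_z$. For small $\beta$, it increases $\Psi_n$ by at least
$$(\alpha^2-2\delta/\alpha-10L\beta)\Delta\ge\alpha^2\Delta/2.$$

Let $S$ be the set of cells containing the endpoints of the moves. It is connected. Since $\Psi_n$ drops by more than $1$ and varies by at most $\Delta/\alpha$ in a cell, $|S|\ge\alpha/(5\Delta)\ge\log^2n$.

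*Step 4: counting spoiled cells.* Let $\mathcal H$ be the family of halos that meet a cell of $S$. Let $S'$ consist of $S$ and all cells that meet a member of $\mathcal H$. This set is also connected. Let $J$ be its number of bad cells.

For a long edge of length $r$ with tail $x$, the ball $U(x,r)$ contains no unmarked point. Indeed, by Lemma 3 such a point would outscore $x$, as $\alpha r/32>2\beta\ell$ for small $\beta$, and it would be closer to $x$ than $r/c$. The radius of $U(x,r)$ is at least $\delta'\Delta$, so every cell meeting it violates condition 1.

By the Vitali covering lemma, $\mathcal H$ has a disjoint subfamily whose threefold enlargements cover all its members. The corresponding balls $U(x,r)$ are disjoint and are covered by bad cells of $S'$. Comparing volumes gives $\sum(r/\Delta)^d=O(J)$ over the subfamily. Each enlargement meets $O((r/\Delta)^d)$ cells, since $r\ge\delta\Delta$. Hence $S'$ contains at most $C_1J$ spoiled cells, where $C_1$ depends only on $d$ and $\alpha$.

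Set $\eta=\alpha^3/(16C_1)$. By $(\ddagger)$, at most $\alpha^3|S'|/16$ cells of $S'$ are spoiled. The unspoiled ones belong to $S$, and all but at most two of them start a completed move. The total change in $\Psi_n$ is therefore at least
$$\frac{\alpha^2\Delta}{2}\Bigl(\frac{15}{16}|S'|-2\Bigr)-\frac{2\Delta}{\alpha}\Bigl(\frac{\alpha^3}{16}|S'|+1\Bigr).$$
This is positive for large $n$, a contradiction. ∎

### 4.3 Assignment with Approximate Densities

We now construct the harmful oracle. It surrounds each desired cluster with a fine sawtooth that acts as a ratchet: paths can keep climbing, but cannot move outward across many teeth. That small, rapid oscillations can pin a gradient flow is known from the study of wiggly energies [1, 13]. Here the oscillation is carried by the skewness of the noise.

**Theorem 2 (Any ascent field can be imposed).** Let $V$ be an ascent field and let $K\subset\bigcup_mB_V(m)$ be compact. There is a constant $C$ such that, for either rule with $c=1$, some white $C\ell$-oracle makes the algorithm follow $V$ on $K$.

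*Proof.* The set $K$ meets finitely many basins, each in a compact set. Apply Lemma 1 in each, and regard the results as one function $\phi$ on the disjoint union of these basins.

Fix $\lambda>0$ and put $g=\lambda^{-1}\log f$. Any $\lambda$ works here; we keep track of it for Section 5. Set
$$b=\tfrac12\min_{0\le\phi\le4}\langle\nabla g,V\rangle>0,\qquad \Lambda=\max_{0\le\phi\le4}\frac{|\nabla g|}{|\nabla\phi|}.$$

*Step 1: the ratchet.* Choose three smooth functions on $\mathbb R$:

- a $1$-periodic $\chi$ with values in $[0,1]$, such that $\chi'\ge-b$ everywhere and $\chi'\ge\Lambda$ on some open interval $I$;
- a function $\psi$ whose derivative is nonnegative, $1$-periodic, supported in $I+\mathbb Z$ and of mean one;
- a cutoff $\zeta$ with values in $[0,1]$, supported in $(0,4)$ and equal to $1$ on $[1/2,7/2]$.

A low sawtooth with a short, steep rise serves as $\chi$.

Let $W=\{1/2<\phi<7/2\}$, $D=\{1\le\phi\le3\}$ and $\nu=V/|V|$. Choose $\theta>0$ so that $\theta g$ varies by at most $1/2$ on $D$. For $w=C_0\ell$, with $C_0$ to be chosen, define on $W$
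$$p_n=\nabla g+\chi'(\phi/w)\nabla\phi,\qquad \Psi_n=w\psi(\phi/w)+\theta\bigl(g+w\chi(\phi/w)\bigr).$$
Since $\langle\nabla\phi,V\rangle=1$, we have $\langle p_n,V\rangle\ge b$. Also $\nabla\Psi_n=\psi'(\phi/w)\nabla\phi+\theta p_n$. Wherever $\psi'\ne0$ we have $\chi'\ge\Lambda$, and so $\langle p_n,\nabla\phi\rangle\ge0$. Consequently
$$\langle p_n,\nabla\Psi_n\rangle\ge\theta|p_n|^2\ge\theta b^2/|V|^2.$$

Thus condition (a) of Proposition 2 and the bounds on $f$ hold with some $\alpha$ independent of $w$. Take the corresponding $\beta$. Along a segment of length $\ell$, the fields $p_n$ and $\nabla\Psi_n$ change by $O(1/C_0)+o(1)$. Fix $C_0$ large enough for (b).

*Step 2: the oracle.* Define
$$\sigma(x)=\lambda w\bigl(1+\zeta(\phi(x))\chi(\phi(x)/w)\bigr),\qquad \upsilon=4\lambda^2w^2/\beta,$$
with $\sigma=\lambda w$ where $\phi$ is undefined. Write $\sigma_i=\sigma(x_i)\in[\lambda w,2\lambda w]$. Mark the points independently, with probabilities $\sigma_i^2/(\sigma_i^2+\upsilon)\le\beta$, and put
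$$\xi_i=\begin{cases}\sigma_i&\text{if $x_i$ is unmarked},\\ -\upsilon/\sigma_i&\text{if $x_i$ is marked}.\end{cases}$$
Given $X$, each $\xi_i$ has mean $0$ and variance $\upsilon$. So this is a white $C\ell$-oracle with
$$C=4\lambda C_0/\beta.\tag{1}$$

The transformed scores $\lambda^{-1}\log\tilde f(x_i)$ equal $s(x_i)+E_i$, where $s=\lambda^{-1}\log((1+\sigma)\hat f)$. Here $E_i=0$ at unmarked points and $E_i<0$ at marked points. By Assumption 2, uniformly on $\{\phi\ge0\}$,
$$\nabla s=\nabla g+\zeta(\phi)\chi'(\phi/w)\nabla\phi+o_P(1),\tag{2}$$
where the second term is read as zero when $\zeta(\phi)=0$. Hence (c) holds w.h.p.

*Step 3: paths are trapped.* Edge lengths tend to zero, and $\phi$ is uniformly continuous near $\{\phi\ge1\}$. So a path from $K$ that leaves $\{\phi\ge1\}$ has a subpath in $D$ along which $\phi$ drops by $2-o(1)$. Since $\Psi_n=\phi+\theta g+O(w)$, the function $\Psi_n$ drops by at least $3/2-o(1)$ along it. Proposition 2 rules this out w.h.p.

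The parts of $\{\phi\ge1\}$ in different basins are disjoint compact sets. Therefore every path from $K\cap B_V(m)$ stays in $\{\phi\ge1\}\cap B_V(m)$.

*Step 4: roots are near modes.* Fix $\varrho>0$, and remove the open $\varrho$-balls about the modes from $\{\phi\ge1\}$. Near the remaining compact set, (2) shows that w.h.p. $\nabla s$ is bounded and
$$\langle\nabla s,V\rangle\ge\tfrac12\langle\nabla g,V\rangle-o_P(1)$$
is bounded away from zero. Apply Lemma 3 there, with a smaller $\alpha$. By $(\dagger)$, for each sample point $x$ in this set, $U(x,h)$ contains an unmarked point. Its transformed score exceeds that of $x$ by a constant times $h$, so $x$ is not a root. Hence w.h.p. every path from $K\cap B_V(m)$ ends within $\varrho$ of $m$. ∎

The order $\ell$ in Theorem 2 cannot be reduced, even with adversarial errors.

**Theorem 3 (Consistency below the threshold).** Suppose $\epsilon=o(\ell)$ and $c\to1$. For either rule, every $\epsilon$-oracle and every permitted choice of neighbors, the algorithm follows $\nabla f$ on every compact $K\subset\bigcup_mB(m)$. In particular, it is basin consistent.

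*Proof.* Take $V=\nabla f$, and define $\phi,W,D,\nu$ as in the previous proof. Mark no points, and put
$$p_n=\nabla\log f,\qquad\Psi_n=\phi,\qquad s=\log\hat f,\qquad E_i=\log(1+\xi_i).$$
Condition (a) holds for some $\alpha$ because $\langle p_n,\nabla\phi\rangle=1/f$. Condition (b) holds by uniform continuity. Condition (c) holds w.h.p. by Assumption 2 and the bound $|E_i|\le2\epsilon=o(\ell)$.

Steps 3 and 4 of the previous proof now apply. In Step 4, the errors $E_i=o(h)$ are smaller than the gain. So the algorithm follows $\nabla f$ on $K$. By Proposition 1, we can choose $K$ with probability mass arbitrarily close to one, which gives basin consistency. ∎

With $\epsilon=0$ and $c=1$, this includes exact Quick Shift, the case raised in [3].

### 4.4 Assignment with Approximate Neighbors

Approximate neighbors destroy consistency on their own, and no special density is needed.

**Theorem 4 (Failure for every multimodal density).** Suppose some component $\Omega$ of $\{f>0\}$ contains two modes. For either rule:

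1. For every fixed $c>1$, some permitted choice of neighbors is not basin consistent, even with $\epsilon=0$.
2. There is $C_f$ such that some white $C_f\ell$-oracle is not basin consistent, even with $c=1$.

We refer to these statements as (i) and (ii).

*Proof.* Fix $c>1$. Let $M$ be symmetric with eigenvalues in $(1,c^2)$, and put $A=M^{-1/2}$. Then $|y|/c\le|Ay|\le|y|$. So the exact rule in the norm $|A\cdot|$ is a permitted $c$-approximate rule.

It is also the exact Euclidean rule for the sample $AX$, whose density is proportional to $f\circ A^{-1}$. In the original coordinates, the gradient flow of $f\circ A^{-1}$ is the flow of the ascent field $V_M=M\nabla f$. By Theorem 3, this rule with $\epsilon=0$ follows $V_M$ on compact subsets of its basins. By Proposition 1, those basins are together dense in $\{f>0\}$.

We claim that $B_{V_M}(m)\cap B(m')\ne\emptyset$ for some $M$ and some modes $m\ne m'$. Suppose not. Both families of open basins are dense, so $B_{V_M}(m)$ and $B(m)$ have the same closure, for all $M$ and $m$. Fix a mode $m\in\Omega$. The set $F=\overline{B(m)}$ is then invariant under every flow $V_M$, forward and backward.

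At a noncritical point $x\in F$, the vectors $M\nabla f(x)$ span $\mathbb R^d$. Compose $d$ flows whose vectors at $x$ are independent. The inverse function theorem shows that $F$ contains a neighborhood of $x$. Thus $F$ meets $\Omega\setminus\{\nabla f=0\}$ in a nonempty, relatively open and closed set. The set $\Omega\setminus\{\nabla f=0\}$ is connected, because $d\ge2$ and the critical points are isolated. So $B(m)$ is dense in $\Omega$, which contradicts the existence of a second basin.

Let $K$ be a closed ball of positive radius in $B_{V_M}(m)\cap B(m')$. It holds a positive fraction of the sample, so following $V_M$ on $K$ violates basin consistency. This proves (i). Theorem 2, applied to $V_M$ and $K$, proves (ii). ∎

For LSH-QuickShift we can identify the largest possible deflection. Put $\vartheta_c=\arccos(1/c)$, so that the LSH exponent $1/c^2$ used in [10] equals $\cos^2\vartheta_c$.

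**Theorem 5 (Deflection angle).** Consider the highest rule with $\epsilon=0$ and fixed $c>1$.

1. Uniformly over tails in a compact set of noncritical points, edges make an angle at most $\vartheta_c+o_P(1)$ with $\nabla f$.
2. Let $V$ be an ascent field whose angle with $\nabla f$ is less than $\vartheta_c$ wherever $V\ne0$. For every compact $K\subset\bigcup_mB_V(m)$, some permitted choice of neighbors follows $V$ on $K$.

If instead $c\to\infty$, the second statement holds for every ascent field.

*Proof.* Put $u=\nabla f(x)/|\nabla f(x)|$. Uniformly for $x$ in the compact set and $|y-x|\le ch$,
$$\hat f(y)-\hat f(x)=|\nabla f(x)|\langle u,y-x\rangle+o_P(h).$$
By $(\dagger)$, the parent $y$ has $\langle u,y-x\rangle\ge(1-o_P(1))h$. Since $|y-x|\le ch$, the first statement follows.

For the second, take $\phi,D,\nu$ as in Theorem 2. Choose a small $\kappa>0$ such that $(c-\kappa)\langle u,\nu\rangle\ge1+2\kappa$ on $D$. For $x\in D$, put
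$$N(x)=X\cap\Bigl(B(x,h)\cup B\bigl(x+(c-\kappa)h\nu(x),\,\kappa h\bigr)\Bigr),$$
and use exact neighborhoods elsewhere. W.h.p. the second ball contains a sample point, and each of its points outscores all of $B(x,h)$. So the parent lies in the second ball. Since $\langle\nabla\phi,\nu\rangle$ is bounded away from zero on $D$, the function $\phi$ increases along every edge from $D$ when $\kappa$ is small. Paths from $K$ therefore stay in $\{\phi\ge1\}$, and Step 4 of Theorem 2, with $s=\log\hat f$, locates their roots.

The angle condition was used only on the compact set $D$. There every ascent field satisfies it for some fixed large $c$, which proves the last claim. ∎

## 5 An Example

We now show that the constant $C$ can be arbitrarily small while almost all of the sample is misassigned. Here $y_1,\dots,y_d$ denote the coordinates of a point $y$, and $e_1$ is the first basis vector.

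**Theorem 6 (Splitting along any hyperplane).** Let $\kappa,\eta>0$ and let $v$ be a unit vector. There is a Morse density with two modes $m_\pm$, whose basins are $\{f>0\}\cap\{\pm y_1>0\}$, and a compact set $K$ of probability at least $1-\eta$, with the following property. For either rule with $c=1$, some white $\kappa\ell$-oracle makes the roots of the points $x_i\in K$ converge, uniformly in probability, to $m_+$ if $\langle x_i,v\rangle>0$ and to $m_-$ otherwise.

*Proof.* *The density.* For small $a\in(0,1/4)$, let
$$g_0(y)=-|y|^2+2y_1^2\bigl(1-|y|^2/a^2\bigr)_+^3.$$
For $j\ge2$, the derivative $\partial_jg_0$ is a strictly negative multiple of $y_j$. So all critical points lie on the first axis.

On that axis put $t=y_1^2/a^2$. The $t$-derivative of $g_0/a^2$ is $-1+2(1-t)_+^2(1-4t)$. It has one simple zero in $(0,1/4)$ and is negative afterwards. Hence $g_0$ has exactly three critical points, all nondegenerate: a saddle at $0$ and two maxima $m_\pm$ in $B(0,a)$.

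Let $k$ be a smooth nonincreasing function that equals $1$ on $[0,1]$ and vanishes exactly on $[1+a,\infty)$. For $0<\lambda\le1$, take
$$f(y)\propto e^{\lambda g_0(y)}k(|y|).$$
This density satisfies Assumption 1. Its gradient flow preserves the hyperplane $y_1=0$, and near the origin $\partial_1f$ has the sign of $y_1$. So its basins are as stated.

The density is bounded above everywhere, and bounded below on the unit ball, by positive constants depending only on $d$. Thus
$$K=\{y:\ 2a\le|y|\le1-a,\ |\langle y,v\rangle|\ge a\}$$
has probability $1-O(a)$, uniformly in $\lambda$. Fix $a$ so that this is at least $1-\eta$.

*The field.* Choose an antisymmetric matrix $Z$ with $\exp(Z)v=e_1$. Choose a smooth $\omega$ supported in $(a,2a)$ with $\int\omega(r)\,dr/(2r)=1$. Put
$$V(y)=(1-|y|^2)_+^2\bigl(\nabla g_0(y)+\omega(|y|)Zy\bigr).$$
For $|y|\ge a$ we have $\nabla g_0=-2y$, which is orthogonal to $Zy$. Hence $V$ is an ascent field.

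A trajectory from $K$ moves inward, and its direction is rotated by $\exp(Z)$ as its radius falls from $2a$ to $a$. It then stays in $B(0,a)$ and follows the gradient lines. So it converges to $m_+$ if $\langle y,v\rangle>0$, and to $m_-$ otherwise.

*The constant.* Apply Theorem 2 with the same $\lambda$. The basins of $V$ lie in the unit ball, where $g=\lambda^{-1}\log f$ differs from $g_0$ by a constant. The bounds on $f$ there do not depend on $\lambda$. So $\phi,\chi,\psi,\theta,\alpha,\beta$ and $C_0$ can all be chosen independently of $\lambda$. By (1), $C\le\kappa$ once $\lambda$ is small enough. ∎

With $v=-e_1$, all of $K$ goes to the wrong mode. With $v\perp e_1$, each of the two groups in $K$ takes half of each true basin, so relabeling does not help. Both outcomes respect the valley guarantee of [10, 11], because $K$ lies below the level of the saddle.

## 6 Conclusion

Approximate Quick Shift recovers the basins of all Morse densities exactly when its density errors are small compared with its step length and its neighbor searches are asymptotically exact. Independence, unbiasedness and equal variance do not relax the first requirement.

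The running-time bounds used in [10] charge at least $\epsilon^{-2}$ per density query and $n^{1/c^2-o(1)}$ per neighbor query. In the consistent regime, the density bound totals more than $n^{1+2/d}$ for the nearest rule, and more than $n^{1+2/(d+4)}$ for the highest rule at $h\asymp n^{-1/(d+4)}$. The neighbor bound totals $n^{2-o(1)}$. These are limits on what the approximation guarantees can imply. They are not time lower bounds for all implementations, and we do not claim that a particular hash family produces the errors of Theorem 2.

Two questions remain. For a fixed multimodal density, we prove failure at $\epsilon=C_f\ell$, but not at every positive multiple of $\ell$. Also, the skewness of our noise varies with location, and the threshold for identically distributed errors may be much higher.
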